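# Sharp Overlap Thresholds for Symmetric Positive Semidefinite Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetric positive semidefinite (SPSD) matrix of rank $r$ is observed on a fixed family of principal submatrices. Bishop and Yu showed that it can be recovered if the submatrices can be ordered so that each meets its predecessors in rank $r$. They also showed that it cannot be recovered if the family splits into two parts sharing fewer than $r$ indices. We determine exactly how much overlap across every split guarantees recovery of almost every matrix, whatever the arrangement of the submatrices. When the rank is known, the threshold is $2r-3$ for every $r\ge3$. When only positive semidefiniteness is used, it is $2r$ for every $r\geq 2$, and a spectral algorithm then recovers the matrix and certifies its answer. Neither number can be lowered. As a consequence, every $(2d-1)$-connected graph whose edges lie in cliques of size $2d-1$ is generically globally rigid in $\mathbb R^d$. This extends a recent theorem for $d=3$ to all dimensions $d\ge2$.

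## 1 Introduction

A covariance or kernel matrix is often measured one group of variables at a time. A neural population, for example, may be recorded in several sessions, each covering some of the neurons. Every session reveals a principal submatrix, which we call a block. An experimenter needs to know how much the blocks must overlap for the whole matrix to be determined.

Write the matrix as $A=CC^T$ with $C\in\mathbb R^{n\times r}$. A block determines its own rows of $C$ up to an orthogonal transformation. Bishop and Yu [1] remove these ambiguities sequentially, aligning each new block with earlier ones on $r$ shared rows. They prove that this overlap is also necessary for blocks arranged in a chain or a star.

For general arrangements their two conditions are far apart. Consider $2r-2$ blocks, where each pair shares one variable that belongs to no other block. No block can be aligned with another, so a sequential method cannot start. Yet every division of the blocks into two parts leaves at least $2r-3$ variables in common, and the necessary condition holds. We show that this design determines the matrix, as does every other design with that much overlap.

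**Contributions**

1. We prove that an overlap of $2r-3$ across every split determines almost every rank $r$ SPSD matrix, and that $2r-4$ does not. This is our main result.
2. We prove that the exact threshold for uniqueness among SPSD matrices of all ranks is $2r$. Thus convex feasibility needs exactly three more shared variables than identifiability.
3. We give a necessary and sufficient condition for recovery when the blocks can be ordered with overlaps of at least $r-1$.

### 1.1 Related Work

With the diagonal observed, generic uniqueness of a rank $r$ completion is equivalent to global rigidity of the graph of observed entries in dimension $d=r-1$ [2–4]. Global rigidity has a combinatorial characterization in the plane [5]. In arbitrary dimension, Villányi [6] proved that vertex connectivity $d(d+1)=r(r-1)$ suffices. This is optimal for general graphs by examples of Lovász and Yemini [7]. Other recent sufficient conditions use minimum degree about $n/2$ [8] or expansion [9].

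The closest result is due to Jackson, Jordán and Villányi [10, Theorem 8.15]. They prove that a 5-connected graph is globally rigid in $\mathbb R^3$ if each edge lies in a $K_5$. This is the case $d=3$ of our Corollary 4. To our knowledge, the threshold was not known for any $r\ge5$.

Our algorithm uses the alignment matrix of manifold learning and affine rigidity [11, 12], and is related to facial reduction over cliques [13]. The generic rank of this matrix is described by Whiteley [14] and by Pimentel-Alarcón, Boston and Nowak [15]. Our Lemma 8 is a form of their result. The sufficiency of $2r$ follows from it by the counting argument of [7], so the new part of Theorem 3 is that $2r$ is sharp.

Two ideas in the main proof have predecessors. Differentiating a family of alternative solutions against a linear dependency goes back to Connelly [16]. Deducing global uniqueness from rigidity after deleting a vertex is due to Tanigawa [17]. The step that produces $2r-3$ is Lemma 9, which retains only two columns of each infinitesimal rotation.

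## 2 Preliminaries

### 2.1 Deterministic Sampling and Overlap

A *design* is a family of $k\ge2$ blocks $\rho_1,\dots,\rho_k\subseteq[n]$. It reveals the entries in $\Omega=\bigcup_l\rho_l\times\rho_l$. We assume throughout:

> **(A1)** $\rho_1\cup\dots\cup\rho_k=[n]$.
>
> **(A2)** $|\rho_l|\ge r$ for every $l$.

The *overlap* of the design is

$$\omega=\min_{\emptyset\ne I\subsetneq[k]}\Big|\bigcup_{l\in I}\rho_l\ \cap\ \bigcup_{l\notin I}\rho_l\Big|.$$

This is a minimum cut in the hypergraph whose vertices are the blocks and whose hyperedges are the variables. It can therefore be computed in polynomial time. Every block has at least $\omega$ indices, so A2 is automatic when $\omega\ge r$.

A design is *identifiable* at rank $r$ if, for Lebesgue almost every $C\in\mathbb R^{n\times r}$, the matrix $CC^T$ is the only SPSD matrix of rank at most $r$ with its entries on $\Omega$. It is *convexly identifiable* if the same holds with no restriction on the rank of the competing matrix. Identifiability requires $\omega\ge r$ [1, Theorem 1].

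### 2.2 Additional Notation

We write $c_v\in\mathbb R^r$ for row $v$ of $C$, viewed as a column vector. We put $A_l=A(\rho_l,\rho_l)$, and let $R_l$ restrict a vector to $\rho_l$. A superscript $+$ denotes the pseudoinverse, and $\|\cdot\|$ is the spectral norm.

For a family $\mathcal Z=(Z_1,\dots,Z_m)$ of subsets of $[n]$, let $d_v$ be the number of its members containing $v$. Call $v$ *shared* if $d_v\ge2$, and define

$$p(\mathcal Z)=\sum_{v\text{ shared}}(d_v-1),\qquad b(\mathcal Z)=\sum_{v\text{ shared}}d_v.$$

A *grouping* is the family obtained by partitioning the blocks into $m\ge2$ classes and taking the union of each class. Each member of a grouping contains at least $\omega$ shared indices. Hence every grouping satisfies

$$b(\mathcal Z)\ge\omega m,\qquad p(\mathcal Z)\ge b(\mathcal Z)/2. \tag{1}$$

## 3 The Algorithm

The algorithm first finds the column space of $A$ from all blocks at once. It then uses one block to fix the inner product on that space. No ordering of the blocks is needed. The inputs $\tilde A_l$ are symmetric, and equal $A_l$ when there is no noise.

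**Algorithm 1** Simultaneous SPSD Recovery $(r,\{\rho_l,\tilde A_l\}_{l=1}^k)$

1. For each $l$, let $\tilde E_l$ contain orthonormal eigenvectors for the $r$ largest eigenvalues of $\tilde A_l$.
2. Form $\tilde H=\sum_lR_l^T(I-\tilde E_l\tilde E_l^T)R_l$.
3. Let $\tilde U$ contain orthonormal eigenvectors for the $r$ smallest eigenvalues of $\tilde H$.
4. Put $N=\tilde U\,\tilde U(\rho_1,:)^+$ and return $\hat A=N\tilde A_1N^T$.

We drop the tildes for exact data. If all blocks have rank $r$, the kernel of $H$ is

$$W(C)=\{z\in\mathbb R^n: z(\rho_l)\in\operatorname{col}C(\rho_l,:)\text{ for every }l\}.$$

When this kernel has dimension $r$, the output is the only SPSD completion of any rank (Lemma 11). This certificate uses only observed entries and requires no genericity.

## 4 The Noiseless Case

We begin with the threshold for identifiability.

**Theorem 1.** *Let $r\ge3$.*

*(a) Every design with $\omega\ge2r-3$ is identifiable at rank $r$.*

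*(b) For every $s\ge2r$ there is a design with blocks of size $s$ and $\omega=2r-4$ for which almost every $CC^T$ has infinitely many rank $r$ SPSD completions.*

All proofs are in the appendix. For part (a), a second completion would apply different orthogonal transformations to different groups of blocks. We first show that some variable lies in exactly two groups. Perturbing that variable gives infinitesimal rotations of the groups which agree on all other shared variables. Two columns of such a rotation contain $2r-3$ parameters. On these parameters, each shared variable $v$ imposes $d_v$ equations, and we prove that all these equations are independent. By (1) there are too many of them.

The first step of this argument also settles designs that miss the sequential condition of [1] by one index.

**Theorem 2.** *Let $r\ge2$, and suppose $|\rho_l\cap(\rho_1\cup\dots\cup\rho_{l-1})|\ge r-1$ for every $l\ge2$. Then the design is identifiable at rank $r$ if and only if $\omega\ge r$.*

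Theorem 1 uses the rank constraint. Without it, the threshold rises by three.

**Theorem 3.** *Let $r\ge2$.*

*(a) Every design with $\omega\ge2r$ is convexly identifiable at rank $r$. For almost every $C$, the kernel of $H$ has dimension $r$ and Algorithm 1 returns $CC^T$.*

*(b) There is a design with $\omega=2r-1$ and a nonempty open set of $C$ for which $CC^T$ has an SPSD completion of rank greater than $r$.*

We next express these results through the graph $G_\Omega$ on $[n]$ whose edges are the observed off-diagonal pairs.

**Corollary 4.** *Let $d\ge2$. Every $(2d-1)$-connected graph in which each edge lies in a $K_{2d-1}$ is generically globally rigid in $\mathbb R^d$. The connectivity cannot be lowered, however large the cliques are required to be.*

Connectivity linear in the rank remains sufficient when blocks exceed the rank by any fixed proportion.

**Corollary 5.** *Let $0<\alpha\le1/2$. If every block has at least $r/(1-\alpha)$ indices and $G_\Omega$ has vertex connectivity at least $r/\alpha^2$, then the conclusions of Theorem 3(a) hold.*

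## 5 The Noisy Case

A standard perturbation argument shows that the certificate also controls the effect of noise. Define:

- $\mu$, the minimum over $l$ of the $r$th largest eigenvalue of $A_l$;
- $\gamma$, the $(r+1)$st smallest eigenvalue of $H$;
- $\sigma$, the smallest singular value of $U(\rho_1,:)$;
- $\nu$, the largest number of blocks containing one index.

For the designs of Theorem 3(a), the numbers $\mu,\gamma,\sigma$ are positive for almost every $C$.

**Theorem 6.** *Let $A$ be SPSD of rank $r$, with $\mu,\gamma>0$. If $\|\tilde A_l-A_l\|\le\epsilon\le\mu\gamma\sigma/(8\nu)$ for all $l$, then Algorithm 1 satisfies*

$$\|\hat A-A\|\le\Big(\frac4{\sigma^2}+\frac{42\,\nu\|A\|}{\mu\gamma\sigma}\Big)\epsilon.$$

The noise may be adversarial. The constant depends on the instance, and we do not claim a lower bound on $\gamma$ in terms of $\omega$.

## 6 Discussion

One efficiently computable number governs recovery from arbitrary arrangements of blocks. Overlap $r$ is necessary. Overlap $2r-3$ is the least that always gives identifiability, and $2r$ is the least that always gives convex identifiability. None of these values depends on the size of the matrix or on the number of blocks.

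Two questions remain open. We have no efficient algorithm covering all designs with $2r-3\le\omega\le2r-1$. We also do not know whether Corollary 4 holds with $K_{d+2}$ in place of $K_{2d-1}$ when $d\ge4$.

# Appendix

Call $C$ *generic* if it has the following two properties. First, every $r$ of its rows are independent. Second, for every family $Z_1,\dots,Z_m\subseteq[n]$ with $m\le k$, each of the linear systems

$$t_i\cdot c_v=t_j\cdot c_v\quad(v\in Z_i\cap Z_j),\qquad t_1,\dots,t_m\in\mathbb R^r, \tag{2}$$

$$S_ic_v=S_jc_v\quad(v\in Z_i\cap Z_j),\qquad S_1,\dots,S_m\text{ skew-symmetric}, \tag{3}$$

has the largest rank that it attains for any $C$.

There are finitely many such systems, so the generic matrices form an open set of full measure. Near a generic $C$ the ranks are constant. Any solution at $C$ therefore extends to a smooth family of solutions for nearby matrices, by orthogonal projection onto the solution space.

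## A Proofs of the Main Results

### A.1 Proof of Theorem 1

*Part (a).* Suppose $\omega\ge2r-3$ and the design is not identifiable. Take the open set $\mathcal U$, the grouping $\mathcal Z$ and the maps $Q_1=I,Q_2,\dots,Q_m$ given by Lemma 10.

If every shared index had $d_v\ge3$, then (1) and $r\ge3$ would give

$$p(\mathcal Z)\ge\tfrac23b(\mathcal Z)\ge\tfrac23(2r-3)m\ge(r-1)m.$$

This contradicts Lemma 10. Hence some index $w$ lies in exactly two members of $\mathcal Z$, say $Z_a$ and $Z_{a'}$.

Define $F:\mathcal U\to\mathbb R^{n\times r}$ by letting row $v$ of $F(C)$ be $Q_j(C)c_v$, for any $j$ with $v\in Z_j$. Fix a generic $C\in\mathcal U$. Consider a direction $\dot C$ for which $\dot F=dF_C(\dot C)$ vanishes outside row $w$, and call that row $\eta$.

The matrices $S_j=-Q_j^T\dot Q_j$ are skew-symmetric, and $S_1=0$. Differentiating the definition of $F$ gives

$$Q_j^T\dot F_v=\dot c_v-S_jc_v\qquad(v\in Z_j). \tag{4}$$

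For $v\ne w$ the left side is zero. Thus the $S_j$ satisfy (3) for the sets $Z_j\setminus\{w\}$.

We claim that all $S_j$ are equal. Otherwise, merge the classes with equal $S_j$ to obtain a grouping with $m'\ge2$ members. Deleting $w$ from these members lowers $b$ by at most two. By (1), the resulting family has

$$b\ge(2r-3)m'-2\ge(2r-3)(m'-1).$$

This contradicts Lemma 9 and proves the claim.

Every $S_j$ is therefore zero, and (4) becomes

$$\dot c_v=0\quad(v\ne w),\qquad \dot c_w=Q_a^T\eta=Q_{a'}^T\eta. \tag{5}$$

Taking $\eta=0$ shows that $dF_C$ is injective. Its domain and target have equal dimension, so it is also surjective. Hence every $\eta\in\mathbb R^r$ arises from some direction $\dot C$ as above. Equation (5) now gives $Q_a=Q_{a'}$, contradicting Lemma 10.

*Part (b).* Choose $k>\binom r2$ and disjoint sets $J_1,\dots,J_k$ of size $r-2$. Let $\rho_l$ consist of $J_l\cup J_{l+1}$, with subscripts modulo $k$, and enough private indices to reach size $s$. Every split cuts this ring in at least two places, and some split cuts it in exactly two. Thus $\omega=2r-4$.

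Let $C$ be generic and such that the differential of $f(C)=(CC^T)|_\Omega$ has maximal rank. Almost every $C$ qualifies. For each $l$, choose a nonzero skew-symmetric $K_l$ that annihilates the $r-2$ rows indexed by $J_l$. Since $k>\binom r2$, there is a nontrivial relation $\sum_la_lK_l=0$.

Put $S_l=\sum_{i\le l}a_iK_i$, and set $\dot c_v=S_lc_v$ for $v\in\rho_l$. This is consistent on every $J_l$, and $\dot C$ lies in the kernel of $df_C$. The $S_l$ are not all equal, and the rows of each block span $\mathbb R^r$. Hence $\dot C$ is not tangent to the orbit of $C$ under $O(r)$.

By the constant rank theorem, the fiber of $f$ near $C$ is a manifold of dimension greater than $\binom r2$. It therefore meets infinitely many orbits, and distinct orbits give distinct rank $r$ completions. $\square$

### A.2 Proof of Theorem 2

Necessity was noted in Section 2.1. Suppose $\omega\ge r$, and take any grouping. Order its classes by their first blocks. Then

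$$p(\mathcal Z)=\sum_{j=2}^m|Z_j\cap(Z_1\cup\dots\cup Z_{j-1})|.$$

All blocks preceding the first block of class $j$ belong to earlier classes, so each term is at least $r-1$. The last term is at least $\omega\ge r$. Thus $p(\mathcal Z)>(r-1)(m-1)$ for every grouping, and Lemma 10 gives identifiability. $\square$

### A.3 Proof of Theorem 3

*Part (a).* By (1), every grouping has $p(\mathcal Z)\ge rm$. Lemma 8 gives $W(C)=\operatorname{col}C$ for generic $C$, and Lemma 11 applies.

*Part (b).* **The design.** Take the vertex set $(\mathbb Z/2r\mathbb Z)^r$, of size $k=(2r)^r$, with coordinate vectors $e_0,\dots,e_{r-1}$. Let $\Sigma(x)$ be the sum of the coordinates of $x$ modulo $2r$. Form a graph $\Gamma$ by joining $x$ to $x+e_a$ with an edge of color $a$, unless $\Sigma(x)=2a$.

Each of the $k/2$ axis-parallel lines loses exactly one edge and becomes a path. Each vertex also loses exactly one edge. Thus $\Gamma$ is connected and $(2r-1)$-regular, and every vertex meets every color.

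The following maps preserve $\Gamma$:

- translations by vectors with coordinate sum zero;
- the cyclic shift $e_a\mapsto e_{a+1}$, followed by a translation with coordinate sum two;
- the map $x\mapsto e_0-\pi x$, where $\pi e_a=e_{-a}$.

Here subscripts are modulo $r$. Together these maps act transitively on the vertices. A connected vertex-transitive graph has edge connectivity equal to its degree [19, Section 3.3].

Let the variables be the $n=(2r-1)k/2$ edges of $\Gamma$, and let block $\rho_x$ consist of the edges at $x$. The overlap is the edge connectivity, so $\omega=2r-1$.

**The space $W(C)$.** Let $C_0$ assign to each edge the standard basis vector of its color. Then $W(C_0)$ consists of the vectors that are constant on each line, and has dimension $k/2$.

Near $C_0$, the space $W(C)$ is defined by $(r-1)k=n-k/2$ linear equations that depend continuously on $C$. They are independent at $C_0$, hence also nearby. We can therefore choose a continuous $n\times(k/2)$ basis matrix $Y(C)$ for $W(C)$, whose columns at $C_0$ are the indicators of the lines.

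For symmetric $M$ of order $k/2$, define

$$L_C(M)=\big(Y(C)MY(C)^T\big)\big|_\Omega.$$

The data $(CC^T)|_\Omega$ lie in the image of $L_C$, because $\operatorname{col}C\subseteq W(C)$. Two edges at one vertex have the same color exactly when they lie on the same line. Hence $L_{C_0}(I)=(C_0C_0^T)|_\Omega$.

**The rank of $L_C$ is locally constant.** The map $L_{C_0}$ reads the diagonal of $M$ and its entries at pairs of intersecting lines. Two lines meet in at most one vertex, so

$$\operatorname{rank}L_{C_0}=\frac k2+k\binom r2.$$

For $C$ near $C_0$, an element of the image of $L_C$ restricts to each block as $C(\rho_x,:)M_xC(\rho_x,:)^T$, for a unique symmetric $M_x$. Each edge $v=\{x,y\}$ imposes the equation $c_v^T(M_x-M_y)c_v=0$.

At $C_0$, these $n$ equations equate the $(a,a)$ entries of the $M_x$ along the paths of color $a$. They are independent there, and therefore nearby. Thus

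$$\operatorname{rank}L_C\le k\binom{r+1}2-n=\frac k2+k\binom r2.$$

Rank is lower semicontinuous, so equality holds near $C_0$.

**A second completion.** Since the rank is constant, $L_C^+$ is continuous near $C_0$. The matrix

$$M(C)=I+L_C^+\big((CC^T)|_\Omega-L_C(I)\big)$$

satisfies $L_C(M(C))=(CC^T)|_\Omega$ and tends to $I$ as $C\to C_0$. It is positive definite on a neighborhood of $C_0$. There, $Y(C)M(C)Y(C)^T$ is an SPSD completion of rank $k/2>r$. $\square$

### A.4 Proof of Corollary 4

Put $r=d+1$ and use the copies of $K_{2d-1}$ as blocks. Consider a split of the blocks. If neither side covers every vertex, their intersection separates the graph and has at least $2d-1$ elements. Otherwise the intersection contains a whole block. Hence $\omega\ge2d-1=2r-3$.

The entries of $CC^T$ on $\Omega$ are equivalent to the edge lengths of the cone over the graph, placed in $\mathbb R^{d+1}$ with its apex at the origin. By Theorem 1(a), almost every such framework is globally rigid. Global rigidity is a generic property [4]. A graph is generically globally rigid in $\mathbb R^d$ if and only if its cone is generically globally rigid in $\mathbb R^{d+1}$ [3]. This proves the first statement.

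For sharpness, take the ring of Theorem 1(b). Deleting fewer than $2r-4$ vertices empties at most one $J_l$, which leaves the graph connected. Its graph is thus $(2d-2)$-connected, and by the same equivalence it is not generically globally rigid. $\square$

### A.5 Proof of Corollary 5

By Lemmas 8 and 11, it suffices to prove $p(\mathcal Z)\ge r(m-1)$ for every grouping. This is immediate if some $Z_j=[n]$, so assume otherwise.

Let $\kappa$ be the connectivity, and let $b_j$ count the shared indices of $Z_j$. Either all indices of $Z_j$ are shared, or its shared indices separate the graph. Therefore

$$b_j\ge\min(|Z_j|,\kappa)\ge\frac r{1-\alpha}.$$

We claim that every shared $v$ satisfies $\sum_{j:v\in Z_j}(1-r/b_j)\ge1$. Each term is at least $\alpha$, which proves the claim if $d_v\ge1/\alpha$. Otherwise, since $v$ has at least $\kappa$ neighbors, some $Z_j$ containing $v$ has size at least $\alpha\kappa\ge r/\alpha$. Its term is at least $1-\alpha$, and a second term supplies $\alpha$.

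The claim says $d_v-1\ge\sum_{j:v\in Z_j}r/b_j$. Summing over shared $v$ gives $p(\mathcal Z)\ge rm$. $\square$

### A.6 Proof of Theorem 6

Since $\gamma\le\nu$ and $\sigma\le1$, we have $\epsilon\le\mu/2$. The $r$ largest eigenvalues of $\tilde A_l$ are at least $\mu/2$, while $\|(I-E_lE_l^T)\tilde A_l\|\le\epsilon$. Consequently,

$$\|\tilde E_l\tilde E_l^T-E_lE_l^T\|\le2\epsilon/\mu,\qquad \|\tilde H-H\|\le\delta:=2\nu\epsilon/\mu.$$

The $r$ smallest eigenvalues of $\tilde H$ lie in $[0,\delta]$, so $\|H\tilde U\|\le2\delta$. The largest principal angle between the column spaces of $U$ and $\tilde U$ therefore has sine at most $\theta:=2\delta/\gamma\le\sigma/2$.

Write $U=\tilde UG+\Delta$, where $\|G\|\le1$ and $\|\Delta\|\le\theta$. Use a subscript $1$ for restriction to the rows in $\rho_1$. The smallest singular value of $\tilde U_1$ is at least $\sigma-\theta$, so $\|N\|\le2/\sigma$. Moreover,

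$$\|NU_1-U\|=\|N\Delta_1-\Delta\|\le3\theta/\sigma\le3/2.$$

Write $A=UMU^T$, where $\|M\|=\|A\|$. Then

$$\hat A-A=N(\tilde A_1-A_1)N^T+(NU_1)M(NU_1)^T-UMU^T.$$

Its norm is at most $4\epsilon/\sigma^2+\|A\|(3\theta/\sigma)(2+3/2)$. Substituting $\theta=4\nu\epsilon/(\mu\gamma)$ gives the result. $\square$

## B Technical Results

For a family $\mathcal Z$ and a matrix $C$, define the linear map

$$D(\tau_1,\dots,\tau_m)=\Big((\tau_j\cdot c_v)_{j:v\in Z_j}\ \text{modulo constant vectors}\Big)_{v\text{ shared}}.$$

Its target has dimension $p(\mathcal Z)$, and its kernel is the solution space of (2).

**Lemma 7.** *Let $t_1,\dots,t_m$ be continuously differentiable functions of $C$ that satisfy (2) on an open set. Fix a point of this set at which they are pairwise distinct. Let $T_j\subseteq\mathbb R^r$ be a subspace containing the image of the differential of $t_j$ at that point. Then the restriction of $D$ to $T_1\times\dots\times T_m$ is surjective.*

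*Proof.* The annihilator of the image is the space $\Phi$ of arrays $(\phi_{vj})_{v\in Z_j}$ satisfying

$$\sum_j\phi_{vj}=0\ \text{ for each }v,\qquad \sum_v\phi_{vj}c_v\perp T_j\ \text{ for each }j. \tag{6}$$

Fix $\phi\in\Phi$. By (2) and the first condition in (6), the function $\sum_{v,j}\phi_{vj}\,t_j(C)\cdot c_v$ vanishes on the open set. Differentiate it at the chosen point. The terms involving derivatives of the $t_j$ vanish by the second condition. The rows of $C$ vary independently, so

$$\sum_j\phi_{vj}t_j=0\quad\text{for each }v. \tag{7}$$

Choose $\xi$ so that the numbers $\beta_j=t_j\cdot\xi$ are distinct. By (7), the array $(\beta_j\phi_{vj})$ satisfies the first condition in (6). It satisfies the second because that condition concerns one $j$ at a time. Hence $\Phi$ is closed under multiplication by $\beta_j$, and so under multiplication by $g(\beta_j)$ for every polynomial $g$.

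Take $g$ equal to one at $\beta_i$ and zero at the other $\beta_j$. The first condition in (6) now gives $\phi_{vi}=0$ for every $v\in Z_i$. Since $i$ was arbitrary, $\Phi=0$. $\square$

**Lemma 8** (cf. [14, 15])**.** *If every grouping has $p(\mathcal Z)\ge r(m-1)$, then $W(C)=\operatorname{col}C$ for generic $C$.*

*Proof.* Suppose $z\in W(C)\setminus\operatorname{col}C$. On each block, $z$ equals $C(\rho_l,:)$ times a unique coefficient vector. These vectors are not all equal. Grouping blocks with equal vectors gives a solution $t_1,\dots,t_m$ of (2) with $m\ge2$ distinct members.

Extend this solution to nearby matrices and apply Lemma 7 with $T_j=\mathbb R^r$. The map $D$ is surjective. Its kernel contains the constant tuples and the nonconstant tuple $(t_j)$. Thus $p(\mathcal Z)\le rm-(r+1)$, a contradiction. $\square$

**Lemma 9.** *Let $r\ge2$, let $C$ be generic, and let $\mathcal Z$ be any family of $m$ subsets of $[n]$, with $2\le m\le k$. If (3) has a solution with $S_1,\dots,S_m$ pairwise distinct, then*

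$$b(\mathcal Z)<(2r-3)(m-1).$$

*Proof.* Extend the solution smoothly to nearby matrices. Choose fixed $x,y\in\mathbb R^r$ with $x^T(S_i-S_j)y\ne0$ at $C$ for all $i\ne j$. Skew-symmetry forces $x$ and $y$ to be independent. Put $t_j=S_jx$ and $u_j=S_jy$. Each pair $(t_j,u_j)$ lies in the fixed space

$$V=\{(t,u):t\cdot x=0,\ \ u\cdot y=0,\ \ t\cdot y+u\cdot x=0\}.$$

This space has dimension $2r-3$, and its projection to the first component is $x^\perp$. Since $t_j\cdot c_v=-x\cdot S_jc_v$, the tuple $(t_j)$ satisfies (2). So does $(u_j)$. The $t_j$ are distinct at $C$.

For each shared $v$, choose two different indices $i(v),j(v)$ whose sets contain $v$. Define a linear map on $V^m$ by

$$D'(\tau,\zeta)=\Big(D\tau,\ \big((\zeta_{i(v)}-\zeta_{j(v)})\cdot c_v\big)_{v\text{ shared}}\Big).$$

Its target has dimension $b(\mathcal Z)$. We show that it is surjective.

Let $(\phi,\psi)$ annihilate its image, where $\sum_j\phi_{vj}=0$ for each $v$. The function

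$$\sum_{v,j}\phi_{vj}\,t_j\cdot c_v+\sum_v\psi_v\,(u_{i(v)}-u_{j(v)})\cdot c_v$$

vanishes near $C$. The derivatives of the pairs $(t_j,u_j)$ lie in $V$, so their total contribution to its derivative at $C$ is zero. It follows that, for each shared $v$,

$$\sum_j\phi_{vj}t_j+\psi_v(u_{i(v)}-u_{j(v)})=0.$$

Taking the inner product with $x$ gives $\psi_v\,x^T(S_{i(v)}-S_{j(v)})y=0$. Hence $\psi=0$. The array $\phi$ now annihilates $D((x^\perp)^m)$, so Lemma 7 with $T_j=x^\perp$ gives $\phi=0$. This proves surjectivity.

The kernel of $D'$ contains the constant tuples in $V^m$ and the nonconstant tuple $(t_j,u_j)$. Its dimension is at least $2r-2$. Therefore $b(\mathcal Z)\le(2r-3)m-(2r-2)$, as required. $\square$

**Lemma 10.** *Suppose a design is not identifiable at rank $r\ge2$. Then there are a nonempty open set $\mathcal U\subseteq\mathbb R^{n\times r}$, a grouping $\mathcal Z$, and continuously differentiable maps $Q_1,\dots,Q_m:\mathcal U\to O(r)$ such that, for every $C\in\mathcal U$:*

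- *$Q_1=I$, and the $Q_j$ are pairwise distinct;*
- *$Q_ic_v=Q_jc_v$ whenever $v\in Z_i\cap Z_j$.*

*Moreover, $p(\mathcal Z)\le(r-1)(m-1)$.*

*Proof.* Suppose $C$ is generic and $C'C'^T\ne CC^T$ agrees with $CC^T$ on $\Omega$, where $C'\in\mathbb R^{n\times r}$. On each block, $c'_v=O_lc_v$ for a unique orthogonal $O_l$. These matrices are not all equal. After an orthogonal transformation of $C'$, we may assume $O_1=I$.

The set of all such tuples $(C,O_1,\dots,O_k)$ is semialgebraic, and its projection to $C$ has positive measure. A semialgebraic set whose projection has positive measure contains the graph of a continuously differentiable map on a nonempty open set. This follows from definable choice and cell decomposition [18, Chapters 6 and 7].

Shrink the open set so that each difference $O_l-O_{l'}$ is either identically zero or nowhere zero. Grouping the blocks with equal $O_l$, with block $1$ in the first class, gives $\mathcal Z$ and the $Q_j$.

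Fix $C\in\mathcal U$, and choose a unit vector $x$ for which the vectors $t_j=Q_j^Tx$ are distinct at $C$. They satisfy (2) throughout $\mathcal U$ and have constant length. Lemma 7 therefore applies with $T_j=t_j^\perp$. The kernel of $D$ on $\prod_jT_j$ contains $(Q_j^Ty)_j$ for every $y\perp x$. Thus $p(\mathcal Z)\le(r-1)m-(r-1)$. $\square$

**Lemma 11.** *Let $A$ be SPSD. Suppose every $A_l$ has rank $r$ and $\dim\ker H=r$. Then $A$ is the only SPSD completion of its observed entries, and Algorithm 1 returns it.*

*Proof.* Let $X=BB^T$ be any SPSD completion. The column space of $B(\rho_l,:)$ equals that of $A_l$. Every column of $B$ therefore lies in $\ker H$, and $X=UMU^T$ for some $M$.

Put $U_1=U(\rho_1,:)$. Since $A_1=U_1MU_1^T$ has rank $r$, the matrix $U_1$ has full column rank. Hence $M=U_1^+A_1(U_1^+)^T$, and $X$ is the output of Algorithm 1. This applies in particular to $X=A$. $\square$
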